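\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\Sph{\mathbb{S}}
\def\O{\Omega}
\def\ox{\bar{x}}
\def\oz{\bar{z}}
\def\ve{\varepsilon}
\def\A{\mathcal{A}}
\def\HH{\mathcal{H}}
\def\dom{\operatorname{dom}}
\def\bd{\operatorname{bd}}
\def\dist{\operatorname{dist}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\begin{document}

\begin{center}
\textbf{GRAZING TARGETS FOR DIRECTIONAL MINIMAL TIME FUNCTIONS AND GENERIC OPTIMALITY CONDITIONS FOR LOCATION PROBLEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \textbf{Abstract.} We ask whether a typical ray reaches an arbitrary closed target transversally. In the plane it does. In $\R^d$ with $d\ge3$, we construct a closed target of Hausdorff dimension $d-1$ such that, for \emph{every} direction, the directional minimal time function is bounded and its limiting subdifferential is empty almost everywhere. We then determine when the multiplier rule for the directional Fermat-Torricelli problem holds for almost all directions with no regularity assumption on the sets. For solutions lying outside the targets, this happens exactly in the plane and, if the problem is unconstrained, also for two targets in $\R^3$.}

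\medskip
\noindent{\bf Key words.} Directional minimal time functions, limiting normals, generic transversality, Venetian blinds, facility location problems.

\section{Introduction and Preliminaries}

Let $X=\R^d$, $d\ge2$, carry the Euclidean norm, let $\O\subseteq X$ be nonempty and closed, and let $v\ne0$. Nam and Z\u{a}linescu \cite{nz} studied the directional minimal time function
\begin{equation}\label{T}
T_v(x;\O):=\inf\{t\ge0\mid x+tv\in\O\}.
\end{equation}
It is lower semicontinuous (lsc) jointly in $(x,v)$. When it is finite, the ray from $x$ first meets the target at $\Pi_v(x;\O):=x+T_v(x;\O)v$. By \cite[Theorems 3.18 and 3.19]{nz}, limiting subgradients of (\ref{T}) are limiting normals at that point:
\begin{align}
\partial T_v(x;\O)&=\{x^*\in N(x;\O)\mid\la x^*,v\ra\ge-1\}&&\mbox{if }x\in\O,\label{in}\\
\partial T_v(x;\O)&\subseteq\{x^*\in N(\Pi_v(x;\O);\O)\mid\la x^*,v\ra=-1\}&&\mbox{if }x\notin\O.\label{out}
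\end{align}
These formulas were applied in \cite{nz} to the location problem
\begin{equation}\label{P}
\mbox{minimize }S(x):=\sum_{i=1}^nT_{v_i}(x;\O_i)\mbox{ subject to }x\in\O_0,
\end{equation}
where $\O_0,\ldots,\O_n$ are nonempty closed sets. Put $I(x):=\{i\ge1\mid x\in\O_i\}$ and $J(x):=\{i\ge1\mid x\notin\O_i\}$. A point $x$ is \emph{feasible} if $x\in\O_0\cap\dom S$, and \emph{floating} if $I(x)=\emptyset$. We say that the \emph{multiplier rule} holds at a feasible point $\ox$ if there are $x_i^*\in N(\Pi_{v_i}(\ox;\O_i);\O_i)$, $i=1,\ldots,n$, such that
\begin{equation}\label{M}
\la x_i^*,v_i\ra\ge-1\ \ (i\in I(\ox)),\qquad\la x_j^*,v_j\ra=-1\ \ (j\in J(\ox)),\qquad-\sum_{i=1}^nx_i^*\in N(\ox;\O_0).
\end{equation}
According to \cite[Theorem 5.3]{nz}, the rule holds at a solution around which all the functions $T_{v_i}(\cdot;\O_i)$ are Lipschitz continuous.

Both (\ref{out}) and (\ref{M}) call for a normal that is not orthogonal to the ray. There is none if, for instance, the ray is tangent to a ball, but such a contact disappears when the ray is moved slightly. This leads to the question of the present paper: \emph{is tangential contact exceptional for every closed target, and does the multiplier rule hold, without the Lipschitz hypothesis, for almost all directions?}

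We prove that in the plane the answer to both parts is yes. The Lipschitz hypothesis is then needed only for the targets that contain the solution (Proposition \ref{plane} and Theorem \ref{d2}). For $d\ge3$, we construct a single target that is met by every ray and for which, in every direction, almost every contact is tangential (Theorem \ref{main} and Corollary \ref{empty}). Its Hausdorff dimension is $d-1$, while no such target has $\sigma$-finite $(d-1)$-dimensional measure (Proposition \ref{sigma}). Finally, we find all pairs $(d,n)$ for which the multiplier rule holds generically at floating solutions (Corollary \ref{class}).

Subdifferential formulas for more general minimal time functions can be found in \cite{mn,dps,nc}, and optimality conditions for convex location problems in \cite{hc}. These results concern a given point and given dynamics. Multipliers are known to exist for almost all parameters when the data are smooth \cite{sr} or semialgebraic \cite{dil}, or when the perturbed constraints are inequalities \cite{cl}. None of these settings covers (\ref{P}) with arbitrary closed sets. The closest earlier result is due to Rifford \cite[Proposition 2.8]{rif}: at almost every point, a continuous function of one variable is differentiable or has $0$ as a limiting subgradient. Our positive results start from his argument. He asked whether limiting subgradients exist almost everywhere in several variables, which corresponds to (\ref{T}) for an epigraph and one fixed direction. For a single function of two variables, a related construction on a countable skeleton of segments appears in Tran and Yu \cite[Proposition 3.2]{ty}. To treat all directions at once, we use the Venetian blind technique of geometric measure theory; see \cite{dav,tal,fal}. We have not found the question above, or the answers given here, in the literature.

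We use the standard constructions of \cite{rw}. The Fr\'echet normal cone $\widehat N(p;\O)$ consists of those $x^*$ with $\la x^*,q-p\ra\le o(\|q-p\|)$ for $q\in\O$. The limiting cone $N(p;\O)$ consists of the limits of Fr\'echet normals at points of $\O$ tending to $p$. For an lsc function $\psi$, the limiting subdifferential $\partial\psi(x)$ consists of the limits of Fr\'echet subgradients at points $x_k\to x$ with $\psi(x_k)\to\psi(x)$. Both limiting objects are closed under the limits that define them. One has $0\in\partial\psi(x)$ at a local minimizer, and $\partial(\psi+\phi)\subseteq\partial\psi+\partial\phi$ if $\phi$ is locally Lipschitz. The subdifferential of a separable sum is the product of the subdifferentials \cite[Chapter 10]{rw}. The function $\psi$ is \emph{lower calm} at $x$ if $\psi(y)\ge\psi(x)-\kappa\|y-x\|$ for some $\kappa$ and all $y$ near $x$.

Section 2 treats planar targets and targets with a small boundary. Section 3 contains the construction for $d\ge3$. In Section 4 we prove an alternative for problems with equality constraints, and in Section 5 we apply these results to problem (\ref{P}).

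Below, $\B$ and $\Sph$ are the closed unit ball and the unit sphere, $\B(x;r):=x+r\B$, and $\HH^s$ is Hausdorff measure. The words ``null'' and ``almost every'' refer to Lebesgue measure, and local minimizers are required to have finite value. We write $\{v\}^+:=\{x^*\mid\la x^*,v\ra\ge0\}$ and $\{v\}^\perp:=\{x^*\mid\la x^*,v\ra=0\}$.

\section{Transversality of Typical Rays}

We begin with functions of one variable. Call $s\in\dom g$ an \emph{oscillation point} of $g:\R\to(-\infty,\infty]$ if there are local minimizers $s_l$ of $g$, not necessarily different from $s$, with $s_l\to s$ and $g(s_l)\to g(s)$. Part (1) of the next lemma adapts \cite[Proposition 2.8]{rif} to lsc functions.

\begin{Lemma}\label{one}
{\rm(1)} An lsc function $g:\R\to(-\infty,\infty]$ is differentiable at almost every point of $\dom g$ that is not an oscillation point.\\
{\rm(2)} Let $V:\R^k\to(-\infty,\infty]$ be lsc and let $e$ be a coordinate vector. For almost every $a\in\dom V$, the function $s\mapsto V(a+se)$ is lower calm at $0$ or has $0$ as an oscillation point.
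\end{Lemma}
Proof: (1) Suppose that $s\in\dom g$ is not an oscillation point. Since $g$ is lsc, there are an open interval $\Delta\ni s$ with rational endpoints and a rational $b>g(s)$ such that $g$ has no local minimizer in $\Delta$ with value less than $b$. The function $h:=\min\{g,b\}$ is quasiconcave on $\Delta$. Indeed, if $s_1<s_2<s_3$ and $h(s_2)<\min\{h(s_1),h(s_3)\}$, then the minimum of $g$ on $[s_1,s_3]$ is less than $b$ and is attained in the interior. Hence $\Delta$ splits into at most two intervals on which $h$ is monotone, and $h$ is differentiable almost everywhere on $\Delta$. If $h$ is differentiable at $s$, then $h<b$ near $s$, so $g=h$ there. There are only countably many pairs $(\Delta,b)$, which proves (1).

(2) By (1) and Fubini's theorem, only measurability has to be checked. For $\kappa\ge0$ and $r>0$, the function $a\mapsto\min_{|s|\le r}[V(a+se)+\kappa|s|]$ is lsc, so the set where it equals $V$ is Borel. Therefore the points of lower calmness along $e$ form a Borel set, and so do the local minimizers along $e$. Denote the latter set by $Z$. The oscillation condition says that for every $l\in\mathbb N$ there is $s$ with $|s|<1/l$, $a+se\in Z$ and $|V(a+se)-V(a)|<1/l$. It thus defines an analytic, hence measurable, set. $\hfill\square$

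\begin{Proposition}\label{plane}
Let $d=2$. For every closed $\O$ and every $v\ne0$, one has $\partial T_v(x;\O)\ne\emptyset$ for almost every $x\in\dom T_v(\cdot;\O)$.
\end{Proposition}
Proof: On $\O$ the subdifferential contains $0$. After a linear change of variables, $v=(0,1)$. The complement of $\O$ is a countable union of open rectangles with sides parallel to the axes. On each of them $T_v((s,t);\O)=g(s)-t$ with $g$ lsc, and the subdifferential is $\partial g(s)\times\{-1\}$. The set $\partial g(s)$ contains $0$ at oscillation points and $g'(s)$ at points of differentiability, so Lemma \ref{one} applies. $\hfill\square$

\medskip
In any dimension, typical rays are transversal if the boundary of the target is not too large.

\begin{Proposition}\label{sigma}
Suppose that $\bd\O$ has $\sigma$-finite measure $\HH^{d-1}$. Then for almost every $v$ and almost every $x\in\dom T_v(\cdot;\O)\setminus\O$, there is $x^*\in N(\Pi_v(x;\O);\O)$ with $\la x^*,v\ra=-1$.
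\end{Proposition}
Proof: For $p\in\bd\O$, consider the closed convex cone $C_p:=\{v\mid N(p;\O)\subseteq\{v\}^+\}$. The Clarke tangent cone to $\O$ at $p$ is $-C_p$. If $v\in\operatorname{int}C_p$, then $p-tv\in\O$ for all small $t>0$; see \cite[Theorems 6.28 and 6.36]{rw}. Consequently, the section at $p$ of the Borel set
\[
E:=\{(p,v)\in\bd\O\times X\mid v\in C_p,\ p-tv\notin\O\mbox{ for all small }t>0\}
\]
lies in the null set $\bd C_p$. By Fubini's theorem, for almost every $v$ the set $E^v:=\{p\mid(p,v)\in E\}$ satisfies $\HH^{d-1}(E^v)=0$, and so $E^v+\R v$ is null. If $x\notin E^v+\R v$ and $0<T_v(x;\O)<\infty$, then $v\notin C_p$ for $p=\Pi_v(x;\O)$. This is the assertion. $\hfill\square$

\section{Grazing Targets}

In this section we show that neither the planarity in Proposition \ref{plane} nor the $\sigma$-finiteness in Proposition \ref{sigma} can be dropped. A line $L$ with direction $v$ \emph{grazes} a closed set $\O$ if
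\[
N(p;\O)\subseteq\{v\}^\perp\mbox{ for every }p\in L\cap\O.
\]
We call $\O$ a \emph{grazing set} if, for every $v\ne0$, the line $x+\R v$ grazes $\O$ for almost every $x$. A set missed by almost all lines in each direction is trivially grazing. Our aim is a grazing set that is missed by no line.

\begin{Remark}\label{rem}{\rm
(1) A locally finite union $\O=\bigcup_j\O_j$ of grazing sets is grazing, because $N(p;\O)\subseteq\bigcup\{N(p;\O_j)\mid p\in\O_j\}$.\\
(2) The pairs $(x,v)$ for which $x+\R v$ does not graze $\O$ form a $\sigma$-compact set, since $N(\cdot;\O)$ has closed graph. If $\O$ is grazing, this set is null in $X\times X$ by Fubini's theorem.}
\end{Remark}

\subsection{Venetian blinds}

For $w\in\Sph$, let $\pi_w$ be the orthogonal projection onto $\{w\}^\perp$, and put $m_w(A):=\HH^{d-1}(\pi_wA)$. The two lemmas of this subsection are of a classical type \cite{dav,tal,fal}. We prove them because we need estimates that are uniform over the directions.

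\begin{Lemma}\label{usc}
Let $A\subseteq X$ and $D\subseteq\Sph$ be compact, with $m_w(A)<\eta$ for all $w\in D$. Then there is $\rho>0$ such that $m_w(A+\rho\B)<\eta$ for all $w\in D$.
\end{Lemma}
Proof: Given $w\in D$, choose $r>0$ with $m_w(A+2r\B)<\eta$. Every $w'\in\Sph$ close to $w$ is sent to $w$ by a rotation that maps $A+r\B$ into $A+2r\B$. Hence $m_{w'}(A+r\B)<\eta$, and the compactness of $D$ finishes the proof. $\hfill\square$

\begin{Lemma}\label{blind}
Let $C,D\subseteq\Sph$ be compact sets with $C\cap(D\cup-D)=\emptyset$. For every compact $K\subseteq X$, every open $U\supseteq K$ and every $\eta>0$, there is a compact set $A\subseteq U$ such that
\[
\pi_wK\subseteq\pi_wA\mbox{ for all }w\in C,\qquad m_w(A)<\eta\mbox{ for all }w\in D.
\]
\end{Lemma}
Proof: Call a pair $(C,D)$ of compact sets \emph{good} if the conclusion holds for all $K$, $U$, $\eta$.

\emph{Step 1: one good pair.} We use a sawtooth function of the kind found in constructions of Kakeya sets \cite{saw,wol}. For $M\in\mathbb N$, let
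\[
g_M(t):=\frac1M\sum_{k=1}^M2^{-k}\big(2^kt-\lfloor2^kt\rfloor\big),\quad t\in[0,1].
\]
Let $A_M\subseteq[-2,2]^d$ be the product of the closure of its graph with $[-2,2]^{d-2}$. For $s\in\R$ and $u\in[-1,1]^{d-2}$, the projection along $(1,s,u)$ onto the hyperplane $t=0$ is $P(t,y,z)=(y-st,z-tu)$. Put $\phi(t):=g_M(t)-st$.

Suppose that $s\in[-2,-1]$. The function $\phi$ is right continuous and piecewise affine, all its jumps are downward, $\phi(0)=0$, and $\phi(1)\ge1$. So it takes every value in $[0,1]$, and
\[
P(A_M)\supseteq[0,1]\times[-1,1]^{d-2}\supseteq P(K_0),\quad\mbox{where }K_0:=\B((0,\tfrac12,0);\tfrac18).
\]

Suppose that $s\in[0,1]$, and choose $j\in\{1,\ldots,M\}$ with $|s-j/M|\le1/M$. On each half-open dyadic interval of length $2^{-j}$, the first $j$ terms of $g_M$ add up to an affine function of slope $j/M$, and the sum of the other terms lies in $[0,2^{-j}/M]$. The values of $\phi$ there fit into an interval of length $2^{1-j}/M$. Thus $P(A_M)$ has measure at most $2\cdot6^{d-2}/M$. The same bound holds for the orthogonal projection of $A_M$ along $(1,s,u)$, which is a $1$-Lipschitz image of $P(A_M)$.

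Let $C_0$ and $D_0$ consist of the normalized vectors $(1,s,u)$ with $s\in[-2,-1]$ and $s\in[0,1]$, respectively. Cover $K$ by finitely many homothetic copies of $K_0$, so small that the corresponding copies of $[-2,2]^d$ lie in $U$. For large $M$, the union of the corresponding copies of $A_M$ serves as $A$. Hence $(C_0,D_0)$ is good.

\emph{Step 2: linear images.} An invertible linear map sends lines to lines and changes the measures of projections by bounded factors. It therefore sends good pairs to good pairs, after normalization. Since $C_0$ and $D_0$ have linearly independent interior points in $\Sph$, any two linearly independent unit vectors have compact neighborhoods that form a good pair.

\emph{Step 3: unions.} If $(C_1,D)$ and $(C_2,D)$ are good, so is $(C_1\cup C_2,D)$: take the union of the two sets obtained for $\eta/2$. If $(C,D_1)$ and $(C,D_2)$ are good, so is $(C,D_1\cup D_2)$. Indeed, the first pair gives a set $A_1$. Lemma \ref{usc} gives an open set $U_1$ with $A_1\subseteq U_1\subseteq U$ and $m_w(U_1)<\eta$ for $w\in D_1$. It remains to apply the second pair to $A_1$ and $U_1$.

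By Steps 2 and 3 and the compactness of $D$, each point of $C$ has a compact neighborhood $C'$ for which $(C',D)$ is good. Finitely many of these neighborhoods cover $C$. $\hfill\square$

\subsection{Construction of the target}

We iterate Lemma \ref{blind} to sort the lines into small cells according to their direction. Each cell is then tied to the cells inside it by segments that are almost parallel to that direction. These segments force the normals to be almost orthogonal to it, and for $d\ge3$ almost every line misses them.

\begin{Theorem}\label{main}
Let $d\ge3$, let $K\subseteq X$ be nonempty and closed, and let $\ve>0$. There is a grazing set $\O\subseteq K+\ve\B$ of Hausdorff dimension at most $d-1$ such that every line through a point $y\in K$ meets $\O\cap\B(y;\ve)$.
\end{Theorem}
Proof: Use a grid to cut $K$ into compact pieces of diameter at most $\ve/2$, and consider their open $\ve/2$-neighborhoods. By Remark \ref{rem}(1), it is enough to prove the following: for a nonempty compact $K$ and an open $U\supseteq K$, there is a compact grazing set $\O\subseteq U$ of dimension at most $d-1$ that meets every line meeting $K$.

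\emph{Step 1: the cells.} Put $\delta_k:=2^{-k-2}$ and, for $u\in\Sph$,
\[
C_k(u):=\Sph\cap\B(u;\delta_k),\qquad D_k(u):=\{w\in\Sph\mid\|w-u\|\ge2\delta_k,\ \|w+u\|\ge2\delta_k\}.
\]
We construct a rooted tree with finite generations $\A_k$, $k\ge0$, and radii $R_k>0$, $k\ge1$. A node $\alpha\in\A_k$ with $k\ge1$ carries a point $c_\alpha$ and a vector $u_\alpha\in\Sph$. They determine the \emph{cell} $Q_\alpha:=\B(c_\alpha;R_k)$ and the sets
\[
K_\alpha:=\B(c_\alpha;\delta_kR_k),\qquad U_\alpha:=\operatorname{int}\B(c_\alpha;2\delta_kR_k),\qquad C_\alpha:=C_k(u_\alpha).
\]
For the root, put $K_\alpha:=K$, $U_\alpha:=U$ and $C_\alpha:=\Sph$. Cells may overlap. For every $k\ge1$ we require:\\[1ex]
(a) If $\beta$ is a child of $\alpha\in\A_{k-1}$, then $Q_\beta\subseteq U_\alpha$ and $u_\beta\in C_\alpha$.\\
(b) If $\alpha\in\A_{k-1}$ and a line with direction $w\in C_\alpha$ meets $K_\alpha$, then it meets $K_\beta$ for some child $\beta$ of $\alpha$ with $w\in C_\beta$.\\
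(c) $m_w\big(\bigcup\{Q_\beta\mid\beta\in\A_k,\ w\in D_k(u_\beta)\}\big)\le2^{-k}$ for every $w\in\Sph$.\\
(d) $\#\A_k\cdot R_k^{d-1+1/k}\le1$.\vspace{1ex}

Suppose that $\A_{k-1}$ has been constructed. For each $\alpha\in\A_{k-1}$, cover $C_\alpha$ by finitely many caps $C_k(u)$ with $u\in C_\alpha$. Let $\nu$ be the total number of pairs $(\alpha,u)$. For each pair, Lemmas \ref{blind} and \ref{usc} give a compact set $A$ and $\rho>0$ such that $A+2\rho\B\subseteq U_\alpha$ and
\[
\pi_wK_\alpha\subseteq\pi_wA\mbox{ for }w\in C_k(u),\qquad m_w(A+2\rho\B)<2^{-k}/\nu\mbox{ for }w\in D_k(u).
\]
We may take the same $\rho$ for all pairs. Cover $A$ by finitely many balls of radius $\rho$ centered in $A$, and let $A'$ be the union of their boundary spheres. Every line meeting $A$ meets $A'$. Moreover, $A'$ can be covered by $O(r^{1-d})$ balls of radius $r$ centered in $A'$, as $r\to0$. Take such a cover with $r=\delta_kR_k$, where $R_k\le\rho$. Each of its balls becomes the set $K_\beta$ of a child $\beta$ of $\alpha$, with $u_\beta:=u$. Then $Q_\beta\subseteq A+2\rho\B$, and (a)--(c) follow. Property (d) holds when $R_k$ is small enough.

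By (b), every node has a child. By (a), the cells along a branch are nested and $R_{k+1}\le R_k/4$.

\emph{Step 2: the set $\O$.} The \emph{poles} of $\alpha\in\A_k$, $k\ge1$, are the points $q_\alpha^\pm:=c_\alpha\pm R_ku_\alpha$. The \emph{threads} of $\alpha$ are the oriented segments $[q_\alpha^-,q_\beta^-]$ and $[q_\beta^+,q_\alpha^+]$, where $\beta$ runs over the children of $\alpha$. Since $q_\beta^\pm\in U_\alpha$,
\begin{equation}\label{thread}
q_\beta^--q_\alpha^-\in R_k\B(u_\alpha;2\delta_k)\quad\mbox{and}\quad q_\alpha^+-q_\beta^+\in R_k\B(u_\alpha;2\delta_k).
\end{equation}
Let $\O_\alpha\subseteq Q_\alpha$ be the closure of the union of the threads of $\alpha$ and of all its descendants. Put $\O:=\bigcup_{\alpha\in\A_1}\O_\alpha$, a compact subset of $U$. For $k\ge2$,
\begin{equation}\label{dec}
\O=\Sigma_k\cup\bigcup_{\alpha\in\A_k}\O_\alpha,
\end{equation}
where $\Sigma_k$ is the union of the threads of the nodes of generations $1,\ldots,k-1$. This is a finite union of segments, and it contains all poles of generation $k$.

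The set $\O\setminus\bigcup_k\Sigma_k$ is covered by the cells of each generation, so (d) shows that $\O$ has dimension at most $d-1$. If a line meets $K$, then by (b) it meets all the cells along some infinite branch. It therefore contains their common point, which belongs to $\O$.

\emph{Step 3: Fr\'echet normals.} We claim that, for $\alpha\in\A_k$ with $k\ge1$,
\begin{equation}\label{normal}
|\la x^*,u_\alpha\ra|\le2\delta_k\|x^*\|\quad\mbox{whenever }q\in\O_\alpha\setminus\{q_\alpha^-,q_\alpha^+\}\mbox{ and }x^*\in\widehat N(q;\O).
\end{equation}
Consider a branch $\alpha=\alpha_k,\alpha_{k+1},\ldots$, and let $p$ be the common point of its cells. The branch determines a curve in $\O_\alpha$. This curve runs along threads through $q^-_{\alpha_k},q^-_{\alpha_{k+1}},\ldots$ to $p$, and then through $\ldots,q^+_{\alpha_{k+1}},q^+_{\alpha_k}$. Every point of $\O_\alpha$ lies on such a curve. This is clear for a point on one of the threads defining $\O_\alpha$. Any other point lies in $\O_\beta$ for a child $\beta$ of $\alpha$, and by induction it is the point $p$ of a branch.

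By (a), for $l\ge k$ we have $\|u_{\alpha_l}-u_\alpha\|\le\delta_k+\cdots+\delta_{l-1}=2\delta_k-2\delta_l$. In view of (\ref{thread}), every thread of the curve has its direction in the closed convex cone $\Gamma:=\R_+\B(u_\alpha;2\delta_k)$. Hence $\la u_\alpha,\cdot\ra$ increases strictly along the curve, and $q''-q'\in\Gamma$ whenever $q''$ comes after $q'$.

The point $q$ in (\ref{normal}) is not an endpoint of its curve, so it can be approached along the curve from both sides. The definition of a Fr\'echet normal then yields $u',u''\in\B(u_\alpha;2\delta_k)$ with $\la x^*,u'\ra\le0\le\la x^*,u''\ra$. This proves (\ref{normal}).

\emph{Step 4: limiting normals.} Fix any $w\in\Sph$. Since $d\ge3$, almost every line $L$ with direction $w$ misses $\bigcup_k\Sigma_k$. By (c) and the Borel-Cantelli lemma, almost every such line also has the following property: for all large $k$, it meets no cell $Q_\alpha$ with $\alpha\in\A_k$ and $w\in D_k(u_\alpha)$.

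Take such a line $L$, a point $p\in L\cap\O$, and a large $k$. Some neighborhood of $p$ is disjoint from $\Sigma_k$ and from all cells of generation $k$ that do not contain $p$. By (\ref{dec}), any $q\in\O$ in this neighborhood belongs to $\O_\alpha\setminus\{q_\alpha^-,q_\alpha^+\}$ for some $\alpha\in\A_k$ with $p\in Q_\alpha$. For this $\alpha$, one of the vectors $\pm w$ is within $2\delta_k$ of $u_\alpha$. Thus (\ref{normal}) gives
\[
|\la x^*,w\ra|\le4\delta_k\|x^*\|\mbox{ for all }x^*\in\widehat N(q;\O).
\]
The inequality passes to all $x^*\in N(p;\O)$. Letting $k\to\infty$, we obtain $N(p;\O)\subseteq\{w\}^\perp$. $\hfill\square$

\begin{Corollary}\label{empty}
Let $d\ge3$. There is a grazing set $\O\subseteq X$ of Hausdorff dimension $d-1$ such that, for every $v\ne0$,
\[
T_v(x;\O)\le1/\|v\|\mbox{ for all }x\in X,\qquad\partial T_v(x;\O)=\emptyset\mbox{ for almost all }x\in X.
\]
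\end{Corollary}
Proof: Apply Theorem \ref{main} with $K=X$ and $\ve=1/2$. The choice $y=x+v/(2\|v\|)$ gives the bound. The set $\O$ projects onto a whole hyperplane, so its dimension is exactly $d-1$. In particular, it is null. The last assertion now follows from (\ref{out}). $\hfill\square$

\medskip
The Clarke subdifferential is empty at the same points, because all limiting normals to the epigraph are horizontal there.

\section{Multipliers for Almost All Parameters}

This section prepares the positive results on problem (\ref{P}). Let $\mathcal O\subseteq\R^m\times\R^r$ be open, let $F:\mathcal O\to(-\infty,\infty]$ be lsc, and let $\theta_1,\ldots,\theta_k:\mathcal O\to\R$ be of class $C^1$. For $(a,\omega)\in\R^k\times\R^r$, consider the following problem in the variable $z$:
\begin{equation}\label{E}
\mbox{minimize }F(z,\omega)\mbox{ subject to }(z,\omega)\in\mathcal O,\ \theta_j(z,\omega)=a_j\mbox{ for }j=1,\ldots,k.
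\end{equation}
Gradients and subdifferentials are taken in $z$, and we omit $\omega$ once it is fixed. A \emph{multiplier} at $\oz$ is a vector $\lambda\in\R^k$ with $0\in\partial F(\oz)+\sum_j\lambda_j\nabla\theta_j(\oz)$. A sequence $(z^l,\lambda^l)$ is \emph{stationary} at $\oz$ if
\[
z^l\to\oz,\qquad F(z^l)\to F(\oz),\qquad\dist\Big(0,\ \partial F(z^l)+\sum_j\lambda_j^l\nabla\theta_j(z^l)\Big)\to0.
\]
Let $\Lambda_j(\oz)$ be the set of finite limits of the single coordinate $\lambda^l_j$ along stationary sequences. The other coordinates may be unbounded.

\begin{Proposition}\label{alt}
For almost every $(a,\omega)$, each local solution $\oz$ of {\rm(\ref{E})} has at least one of the following properties:\\
{\rm(1)} There is a multiplier at $\oz$.\\
{\rm(2)} All the sets $\Lambda_j(\oz)$ are nonempty, and $\Lambda_j(\oz)$ is dense in $\R$ for at least two indices $j$.
\end{Proposition}
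Proof: For $W\subseteq\{1,\ldots,k\}$ and $\ell\in\mathbb N$, put
\[
F_{W,\ell}:=F+\ell\sum_{j\notin W}|\theta_j-a_j|,\qquad Z_W:=\{z\mid(z,\omega)\in\mathcal O,\ \theta_j(z,\omega)=a_j\mbox{ for }j\in W\}.
\]
Both depend on $(a,\omega)$. Take also $i\in W$, rational numbers $\mu$ and $\ve>0$, and closed balls $B\subseteq\R^m$ and $D\subseteq\R^r$ with rational centers and radii. Let $B'$ be the ball concentric with $B$ of twice the radius, and suppose that $B'\times D\subseteq\mathcal O$. Define
\[
G:=F_{W,\ell}+\mu\theta_i+\ve\dist(\cdot,B),\qquad V(a,\omega):=\inf\{G(z)\mid z\in B'\cap Z_W\}
\]
for $\omega\in D$, and $V(a,\omega):=\infty$ for $\omega\notin D$. By compactness, $V$ is lsc, $V>-\infty$, and the infimum is attained when finite. Apply Lemma \ref{one}(2), in the variable $a_i$, to each of these countably many functions $V$. Fix $(a,\omega)$ outside all the resulting null sets.

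Let $\oz$ be a local solution of (\ref{E}). Choose a set $W$, minimal under inclusion, such that $\oz$ is a local minimizer of $F_{W,\ell}$ on $Z_W$ for some $\ell$, and fix this $\ell$. If $W=\emptyset$, the sum rule gives (1). Otherwise, we claim that for each $i\in W$ and each rational $\mu$ there is a stationary sequence at $\oz$ with
\begin{equation}\label{claim}
\lambda_i^l=\mu\quad\mbox{and}\quad|\lambda_j^l|\le\ell\mbox{ for }j\notin W.
\end{equation}
The claim implies the proposition. If $W=\{i\}$, then $(\lambda^l)$ is bounded and any cluster point is a multiplier. If $W$ has at least two elements, then (2) holds.

To prove the claim, fix a rational $\ve>0$. Choose $B$ and $D$ as above so that $\oz\in\operatorname{int}B$, $\omega\in D$, $\operatorname{diam}B'\le\ve$, and $\oz$ minimizes $F_{W,\ell}$ on $B'\cap Z_W$. Then
\begin{equation}\label{grow}
G(z)\ge G(\oz)+\ve\dist(z,B)\mbox{ for all }z\in B'\cap Z_W.
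\end{equation}
Put $W':=W\setminus\{i\}$ and $g(s):=V(a+se_i,\omega)$. We have $g(0)=G(\oz)$. Since $G$ does not depend on $a_i$,
\begin{equation}\label{Gg}
G(z)\ge g(\theta_i(z)-a_i)\mbox{ for all }z\in B'\cap Z_{W'}.
\end{equation}
If $g$ were lower calm at $0$ with constant $\kappa$, then (\ref{Gg}) would give
\[
F_{W,\ell}(z)+(\kappa+|\mu|)\,|\theta_i(z)-a_i|\ge F(\oz)
\]
for all $z\in Z_{W'}$ near $\oz$. This contradicts the minimality of $W$. Hence $g$ has local minimizers $s_l\to0$ with $g(s_l)\to g(0)$.

Let $y_l\in B'$ attain the infimum defining $g(s_l)$. Every cluster point $y$ of $(y_l)$ lies in $B'\cap Z_W$ and satisfies $G(y)\le G(\oz)$, so $y\in B$ by (\ref{grow}). We can therefore fix $l$ with $y_l\in\operatorname{int}B'$ and $|G(y_l)-G(\oz)|<\ve$. By (\ref{Gg}), the point $y_l$ minimizes $G$ on $Z_{W'}\cap B''$ for some closed ball $B''\subseteq B'$ centered at $y_l$. Now minimize
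\[
G(z)+\nu\sum_{j\in W'}(\theta_j(z)-a_j)^2+\|z-y_l\|^2
\]
over $B''$. By lower semicontinuity, as $\nu\to\infty$ the minimizers tend to $y_l$ and the values of $G$ at them tend to $G(y_l)$. For large $\nu$, the sum rule yields $z\in B'$ and $\lambda\in\R^k$ satisfying (\ref{claim}) such that
\[
|G(z)-G(\oz)|<\ve,\qquad0\in\partial F(z)+\sum_j\lambda_j\nabla\theta_j(z)+2\ve\B.
\]
Finally, let $\ve\to0$. Then $z\to\oz$, and the definition of $G$ shows that $F(z)\to F(\oz)$. This gives the required sequence. $\hfill\square$

\section{Applications to location problems}

We now return to problem (\ref{P}). The sets are fixed, and ``almost all directions'' means almost every $(v_1,\ldots,v_n)\in X^n$. In the plane, each direction imposes one equality constraint, and both cases of Proposition \ref{alt} lead to the multiplier rule.

\begin{Theorem}\label{d2}
Let $d=2$, and let $\O_0,\ldots,\O_n$ be arbitrary nonempty closed sets. For almost all directions, the multiplier rule holds at every local solution $\ox$ of {\rm(\ref{P})} that satisfies one of the following conditions:\\
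{\rm(1)} $T_{v_i}(\cdot;\O_i)$ is Lipschitz continuous around $\ox$ for each $i\in I(\ox)$.\\
{\rm(2)} $\ox\in\operatorname{int}\O_0$, and $I(\ox)$ has at most one element.\\
In particular, it holds at every floating local solution. If $\O_0=X$ and the targets are pairwise disjoint, it holds at every local solution.
\end{Theorem}
Proof: It is enough to fix a partition $I\cup J$ of $\{1,\ldots,n\}$ and to consider the local solutions with $I(\ox)=I$. If $J=\emptyset$, take all $x_i^*=0$. Otherwise, write $v_j=\rho_j(\cos a_j,\sin a_j)$ for $j\in J$, with $\rho_j>0$. After discarding a null set, we have $a_j\in(-\pi,\pi)$, and no two directions are parallel. Put
\[
\omega:=\big((\rho_j)_{j\in J},(v_i)_{i\in I}\big),\qquad f(x):=\delta(x;\O_0)+\sum_{i\in I}T_{v_i}(x;\O_i),
\]
where $\delta(\cdot;\O_0)$ equals $0$ on $\O_0$ and $\infty$ elsewhere. Let $z=(x,(p_j)_{j\in J})$. On the open set where $\rho_j>0$ and $p_j-x\notin(-\infty,0]\times\{0\}$ for all $j\in J$, and $v_i\ne0$ for all $i\in I$, define
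\[
F(z,\omega):=f(x)+\sum_{j\in J}\Big[\delta(p_j;\O_j)+\frac{\|p_j-x\|}{\rho_j}\Big],\qquad\theta_j(z):=\arg(p_j-x).
\]
The function $F$ is lsc in $(z,\omega)$. If $\theta_j(z)=a_j$ for all $j\in J$, then $F(z)\ge S(x)+\delta(x;\O_0)$. Equality holds at $\oz:=(\ox,(\bar p_j)_{j\in J})$, where $\bar p_j:=\Pi_{v_j}(\ox;\O_j)$. Thus $\oz$ is a local solution of (\ref{E}), and Proposition \ref{alt} applies to it for almost all directions.

For $q\ne0$, let $q^\perp$ be its rotation through the angle $\pi/2$, and put
\[
\xi_j(q,\mu):=-\frac{q}{\rho_j\|q\|}-\mu\frac{q^\perp}{\|q\|^2}.
\]
With $\xi_j=\xi_j(p_j-x,\lambda_j)$, we have
\begin{equation}\label{prod}
\partial F(z)+\sum_{j\in J}\lambda_j\nabla\theta_j(z)=\Big(\partial f(x)+\sum_{j\in J}\xi_j\Big)\times\prod_{j\in J}\big(N(p_j;\O_j)-\xi_j\big).
\end{equation}
As $\mu$ runs over $\R$, the vector $\xi_j(\bar p_j-\ox,\mu)$ runs over the whole line $L_j:=\{x^*\mid\la x^*,v_j\ra=-1\}$. Let us show that there are
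\begin{equation}\label{half}
x_j^*\in N(\bar p_j;\O_j)\cap L_j\ \ (j\in J)\quad\mbox{with}\quad-\sum_{j\in J}x_j^*\in\partial f(\ox).
\end{equation}
In case (1) of Proposition \ref{alt}, this is immediate from (\ref{prod}). In case (2), note that the factor with index $j$ in (\ref{prod}) involves only $\lambda_j$. Passing to the limit in that factor gives $\xi_j(\bar p_j-\ox,\mu)\in N(\bar p_j;\O_j)$ for every $\mu\in\Lambda_j(\oz)$. So each closed set $N(\bar p_j;\O_j)\cap L_j$ is nonempty, and two of these sets are whole lines. The two lines are not parallel, hence their sum is $\R^2$. We can therefore choose the vectors $x_j^*$ with sum $0$. Since $f\ge0=f(\ox)$, we have $0\in\partial f(\ox)$, and (\ref{half}) follows.

Under either condition of the theorem, $\partial f(\ox)\subseteq N(\ox;\O_0)+\sum_{i\in I}\partial T_{v_i}(\ox;\O_i)$. Now (\ref{half}) and (\ref{in}) give (\ref{M}). $\hfill\square$

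\begin{Example}{\rm
Some condition on the targets containing $\ox$ is necessary. Let $\O_0=\B((0,1);1)$, $\O_1=\B((0,-1);1)$ and $\O_2=[2,\infty)\times\R$. Suppose that the second coordinate of $v_1$ and the first coordinate of $v_2$ are positive. Then the origin is the only feasible point. The normals to $\O_0$ and $\O_1$ there are vertical, while $x_2^*$ must be horizontal and nonzero. So (\ref{M}) fails for an open set of directions.}
\end{Example}

Two rays in $\R^3$ that end at given points need to satisfy only one equation in order to meet. This gives a second positive case.

\begin{Theorem}\label{d3}
Let $d=3$, $n=2$ and $\O_0=X$, and let $\O_1,\O_2$ be arbitrary nonempty closed sets. For almost all directions, the multiplier rule holds at every floating local solution of {\rm(\ref{P})}.
\end{Theorem}
Proof: Let $e:=(0,0,1)$. Write $v_1=w_1+ae$ and $v_2=w_2-ae$ with $w_1\in\{e\}^\perp$. This is a linear change of variables from $(v_1,v_2)$ to $(a,\omega)$, where $\omega:=(w_1,w_2)$. We may assume that $w_1,w_2,e$ is a basis. Define linear functions of $q\in X$ by
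\[
q=\tau_1(q)w_1-\tau_2(q)w_2+\sigma(q)e.
\]
Let $z=(p_1,p_2)$ and $q=p_1-p_2$. On the open set where $\tau_1(q),\tau_2(q)>0$, put
\[
F:=\tau_1(q)+\tau_2(q)+\delta(p_1;\O_1)+\delta(p_2;\O_2),\qquad\theta:=\frac{\sigma(q)}{\tau_1(q)+\tau_2(q)}.
\]
The equation $\theta=a$ says that the points $p_1-\tau_1(q)v_1$ and $p_2-\tau_2(q)v_2$ coincide. Their common value $x$ depends continuously on $z$ and satisfies $S(x)\le F(z)$. Hence a floating local solution $\ox$ gives a local solution $(\bar p_1,\bar p_2)$ of (\ref{E}), where $\bar p_i:=\Pi_{v_i}(\ox;\O_i)$.

There is only one constraint, so for almost all directions Proposition \ref{alt} provides a multiplier $\lambda$. Regard $h:=\tau_1+\tau_2+\lambda\theta$ as a function of $q$, and put $x_2^*:=\nabla h(\bar p_1-\bar p_2)$ and $x_1^*:=-x_2^*$. Then $x_i^*\in N(\bar p_i;\O_i)$ for $i=1,2$. Differentiating the identity $h(t_1v_1-t_2v_2)=t_1+t_2+\lambda a$ in $t_1$ and $t_2$ gives $\la x_i^*,v_i\ra=-1$. $\hfill\square$

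\medskip
In all remaining cases, grazing targets make the rule fail for almost all directions.

\begin{Theorem}\label{fail}
In each of the following situations, the sets can be chosen so that, for almost all directions, problem {\rm(\ref{P})} has an optimal solution, all feasible points are floating, and the multiplier rule fails at all of them:\\
{\rm(1)} $d\ge3$, $n\ge1$, and $\O_0$ is a single point.\\
{\rm(2)} $d\ge3$, $n\ge3$, $\O_0=X$, and the targets are pairwise disjoint.\\
{\rm(3)} $d\ge4$, $n=2$, $\O_0=X$, and the targets are disjoint.
\end{Theorem}
Proof: (1) Let every target be the set $\O$ of Corollary \ref{empty}. By Remark \ref{rem}(2), there is $x_0\notin\O$ such that almost every line through $x_0$ grazes $\O$. Take $\O_0:=\{x_0\}$.

The constructions for (2) and (3) have a common part. Let $(u_k)_{k\ge1}$ be dense in $\Sph$, and put $H_k:=\{u_k\}^\perp$ and $Y_k:=H_k\cap(nk+2)\Sph$. We will choose compact sets $G_k\subseteq H_k\cap(Y_k+\frac14\B)$ that meet every ray of $H_k$ issuing from the origin. Set
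\[
\O_1:=\{0\},\qquad\O_2:=\bigcup_{k\ge1}G_k.
\]
For $3\le i\le n$, let $\O_i$ be the set given by Theorem \ref{main} for $K=\bigcup_{k\ge1}(nk+i)\Sph$ and $\ve=1/4$. The targets are closed and pairwise disjoint. For $i\ge3$, the set $\O_i$ is null and meets every ray.

We may assume that $v_1,v_2$ are linearly independent and lie in none of the hyperplanes $H_k$. The plane that they span meets $H_k$ in the line spanned by
\[
w_k:=\la u_k,v_1\ra v_2-\la u_k,v_2\ra v_1.
\]
For some $k$, both inner products are positive. A positive multiple $t_2v_2-t_1v_1$ of this $w_k$ lies in $G_k$, so the point $-t_1v_1$ is feasible. The function $S$ is lsc and $S(x)\ge\|x\|/\|v_1\|$, so an optimal solution exists.

Let $x$ be any feasible point, and put $t_i:=T_{v_i}(x;\O_i)$. Then
\begin{equation}\label{feas}
x=-t_1v_1,\qquad q:=\Pi_{v_2}(x;\O_2)=t_2v_2-t_1v_1\in G_k\mbox{ for some }k.
\end{equation}
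Since $q\in H_k\setminus\{0\}$ and $v_1,v_2\notin H_k$, both $t_1$ and $t_2$ are positive.

(2) Take $G_k:=Y_k$, so that $\O_2$ is a smooth manifold of dimension $d-2$. Let $E$ be the set of pairs $(x,v_3)$ such that $x\in\O_3\cup\cdots\cup\O_n$ or the line $x+\R v_3$ does not graze $\O_3$. This set is null by Remark \ref{rem}(2). The map
\[
(x,v_3,q,t_1,t_2)\mapsto\big(-x/t_1,\ (q-x)/t_2,\ v_3\big)
\]
is smooth from the $3d$-dimensional manifold $X^2\times\O_2\times(0,\infty)^2$ to $X^3$. It therefore sends $E\times\O_2\times(0,\infty)^2$ to a null set. If $(v_1,v_2,v_3)$ is outside that set, (\ref{feas}) shows that $(x,v_3)\notin E$ for every feasible $x$. Thus $x$ is floating, and no normal to $\O_3$ at $\Pi_{v_3}(x;\O_3)$ satisfies $\la x_3^*,v_3\ra=-1$.

(3) Here $\dim H_k\ge3$. Apply Theorem \ref{main} in the space $H_k$, with $K=Y_k$ and $\ve=1/8$, to obtain a set $G_k'$. By Remark \ref{rem}(2), there is $y_k\in H_k$ with $\|y_k\|<1/8$ such that almost every line of $H_k$ through $y_k$ grazes $G_k'$. Every ray of $H_k$ issuing from $y_k$ meets $G_k'$. Take $G_k:=G_k'-y_k$.

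For fixed $v_1\notin H_k$, the map $v_2\mapsto w_k$ is a linear surjection onto $H_k$. Hence, for almost all $(v_1,v_2)$, the line $\R w_k$ grazes $G_k$ in $H_k$ for every $k$. The point $q$ in (\ref{feas}) spans this line. The cone $N(q;\O_2)$ is the sum of $\R u_k$ and the normal cone to $G_k$ in $H_k$, so $N(q;\O_2)\subseteq\{q\}^\perp$. On the other hand, (\ref{M}) would give $x_2^*=-x_1^*$ and
\[
\la x_2^*,q\ra=t_2\la x_2^*,v_2\ra+t_1\la x_1^*,v_1\ra=-t_1-t_2<0.
\]
So the rule fails at $x$. $\hfill\square$

\medskip
Theorems \ref{d2}, \ref{d3} and \ref{fail} combine into the following classification.

\begin{Corollary}\label{class}
Let $d\ge2$, and consider the assertion that, for almost all directions, the multiplier rule holds at every floating local solution of {\rm(\ref{P})}.\\
{\rm(1)} For $n\ge1$, the assertion is true for all nonempty closed sets $\O_0,\ldots,\O_n$ if and only if $d=2$.\\
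{\rm(2)} For $n\ge2$ and $\O_0=X$, it is true for all nonempty closed targets if and only if $d=2$ or $(d,n)=(3,2)$.
\end{Corollary}

\begin{Remark}{\rm
In parts (2) and (3) of Theorem \ref{fail}, the domain of $S$ is small. The rule can also fail for a set of directions that is not null when $S$ is finite everywhere. Choose $R>0$ such that the directions with $\max_i\|v_i\|\le R$ and optimal value at most $R$ do not form a null set. Replace each $\O_i$ by the union of $\O_i\cap3R^2\B$ and the spheres $3R^2(nk+i)\Sph$, $k\ge1$. The new targets are pairwise disjoint and meet every ray. Consider a point at which the old or the new objective is at most $R$. Its $n$ projections are within $2R^2$ of one another, so none of them lies on a new sphere, and the first one is the origin. The point and its projections thus lie in $2R^2\B$, near which the targets have not changed. For these directions, the optimal solutions and their normal cones are therefore the same as before.}
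\end{Remark}

\end{document}
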